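# Model Reduction Implies Coherency in Swing Networks with Linearized Power Flows: A Multi-Area Blended Dynamics Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic equivalents of power networks are built by merging coherent machines. The supporting theory assumes a tightly connected network or weakly tied areas, and does not say whether other reduced models could do much better. We address both points for lossless swing networks that start from a steady state and have heterogeneous nonlinear damping, with slope per unit inertia between $\mu>0$ and $L$. Errors are measured in inertia-weighted norms, in the worst case over disturbances.

Under linearized power flows we prove three size-independent results. First, for any partition into areas, a multi-area blended dynamics has error controlled by the internal connectivity of the areas, however strong the tie lines are. Second, the smallest error of any nonlinear model with $2r$ states has order $(\lambda_{r+1}+L^2)^{-1/2}$, up to a factor $(L/\mu)^2$, where $\lambda_{r+1}$ is the $(r+1)$-th eigenvalue of the inertia-scaled Laplacian. Third, every network splits into at most $r$ connected areas with internal connectivity at least $\lambda_{r+1}/\mathrm{poly}(r)$. Merging coherent machines therefore matches every model of the same order, up to a factor polynomial in $r$ and $L/\mu$. With bounded treewidth, $O(r)$ areas remove the dependence on $r$. For sinusoidal flows we extend the first result, with an additional error term, under per-line operating limits.

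## Nomenclature

| Symbol | Meaning |
|---|---|
| $M_i,\ f_i,\ \xi_i$ | Inertia, damping function and disturbance at bus $i$ |
| $\theta_i,\ \omega_i$ | Angle and frequency deviations at bus $i$ |
| $B_{ij},\ L_B$ | Line weights and their Laplacian |
| $\mu,\ L,\ \kappa$ | Damping bounds and their ratio $\kappa=L/\mu$ |
| $\lambda_j$ | $j$-th smallest eigenvalue of $A=M^{-1}L_B$ |
| $\lambda_{\mathcal P}$ | Smallest internal connectivity among the areas of $\mathcal P$ |
| $\Gamma(\mathcal P),\ \Gamma_n^*$ | Error gain of the blended dynamics, and best gain with $n$ states |

## 1 Introduction

Large power networks are commonly simplified by replacing each group of machines that swing together with one equivalent machine [2]. This raises two questions: how accurate is the equivalent, and is anything lost by insisting on a model of this form?

The single-area case is well understood. Min, Pates and Mallada [6] treat linear nodes in the frequency domain. Liu, Liu and You [1], whose work is our starting point, allow nonlinear heterogeneous damping and time-varying disturbances. They show that all frequencies follow a scalar blended dynamics, with error of order $\lambda_2^{-1/2}$ when the algebraic connectivity $\lambda_2$ is large. A single frequency, however, cannot describe inter-area oscillations.

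For several areas, existing guarantees presuppose a clustered network. Slow coherency theory [3, 4] uses singular perturbations and needs weak or sparse ties. Min and Mallada [5] bound the error of a clustered linear model on a bounded frequency band, for graphs drawn from a stochastic block model. Other work on linear networks gives bounds that depend on a chosen partition or projection [7, 8]. To our knowledge, none of these results compares aggregation with the best model of the same order.

Such a comparison also needs a result on graphs. For normalized Laplacians, Oveis Gharan and Trevisan [10] partition a graph into at most $r$ parts with inner conductance of order at least $\lambda_{r+1}/r^2$, while also bounding outer conductance. Cheeger's inequality turns this into an internal connectivity of order $\lambda_{r+1}^2/r^4$. Squaring the eigenvalue loses a factor that is unbounded as networks grow. Higher-order Cheeger inequalities [11] concern the cuts around the parts and do not bound their internal connectivity.

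Our contributions, under linearized power flows and the damping assumption of [1], are as follows.

**Aggregation without weak ties.** For any partition we construct a blended dynamics whose error bound is independent of the tie lines, the number of buses and the number of areas (Theorem 1).

**The limit of model reduction.** We determine, up to a factor of order $\kappa^2$, the best accuracy of arbitrary nonlinear models with $2r$ states (Theorem 2).

**Existence of coherent areas.** Every weighted network has a partition into at most $r$ connected areas whose internal connectivity is *linear* in $\lambda_{r+1}$, with a loss polynomial in $r$ (Theorem 3). Hence, for fixed $r$, $\mu$ and $L$, high connectivity within areas is both necessary and sufficient for accurate model reduction of any kind (Theorem 4).

Sections 2 and 3 give the notation and the problem. Section 4 constructs the model, and Section 5 states the results. Section 6 gives two examples and Section 7 concludes. The remaining proofs are in the appendices.

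## 2 Preliminaries

### 2.1 Notations

The network is connected, with buses $\mathcal N=\{1,\dots,N\}$, inertias $M_i>0$ and line weights $B_{ij}>0$. Norms, adjoints and orthogonality of bus vectors refer to $\langle u,v\rangle=\sum_iM_iu_iv_i$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

For $V\subseteq\mathcal N$, let $M(V)=\sum_{i\in V}M_i$ and
$$\|v\|_V^2=\sum_{i\in V}M_iv_i^2,\qquad \operatorname{Var}_V(v)=\min_c\|v-c\|_V^2,\qquad E_V(v)=\sum_{\{i,j\}\subseteq V}B_{ij}(v_i-v_j)^2,$$
where the last sum is over lines. Put $E=E_{\mathcal N}$. The operator $A=M^{-1}L_B$ is self-adjoint, satisfies $\langle v,Av\rangle=E(v)$, and has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

The *internal connectivity* $\lambda(V)$ is the largest $\lambda$ such that $\lambda\operatorname{Var}_V\le E_V$. It is the algebraic connectivity of $V$ with its tie lines removed. It is positive exactly when $V$ is connected, and is infinite for a single bus.

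For a partition $\mathcal P=\{V_1,\dots,V_m\}$ into connected areas, let $\lambda_{\mathcal P}=\min_a\lambda(V_a)$. Let $Q$ be the orthogonal projector onto vectors that are constant on each area. Then
$$\|(I-Q)v\|^2\le E(v)/\lambda_{\mathcal P}. \tag{1}$$
By the min–max principle, $\lambda_{\mathcal P}\le\lambda_{m+1}$ when $m<N$.

### 2.2 Notion of Blended Dynamics

The blended dynamics of a group of agents [9] is obtained by giving them a common state and summing their equations with weights that cancel the internal couplings. For swing equations the weights are the inertias [1]. When this is done area by area, the flows between areas do not cancel and must be modeled.

## 3 Problem Statement

Consider
$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=f_i(\omega_i)+\xi_i(t)-p_{e,i},\qquad \theta(0)=\omega(0)=0. \tag{2}$$
All variables are deviations from a synchronous steady state, so $f_i(0)=0$. The disturbance is $C^1$ on $[0,\infty)$, and $\xi(0)\ne0$ represents an initial step. Outside Section 5.2 and its proof, the power flows are linearized:
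$$p_{e,i}=\sum_jB_{ij}(\theta_i-\theta_j). \tag{3}$$

**Assumption 1** (as in [1]). Each $f_i$ is $C^1$, and $-L\le f_i'/M_i\le-\mu<0$ on $\mathbb R$.

With $\zeta=M^{-1}\xi$, we measure the error of a prediction $\hat\omega$ and the size of a disturbance by
$$\operatorname{err}_T(\hat\omega)^2=\sup_{t\le T}\|\omega-\hat\omega\|^2+L\int_0^T\|\omega-\hat\omega\|^2dt,$$
$$\Xi_T^2=\|\zeta(0)\|^2+\int_0^T\big(L\|\zeta\|^2+L^{-1}\|\dot\zeta\|^2\big)dt .$$
For persistent disturbances, dividing both by $T$ gives bounds on the mean-square error.

A *model with $n$ states* is a system
$$\dot z=G(t,z,\xi),\qquad \hat\omega=H(t,z,\xi),\qquad z(t)\in\mathbb R^n,$$
with a fixed initial state. We require only that $G$ and $H$ be continuous, that $G$ be locally Lipschitz in $z$, and that solutions exist for all $t\ge0$. Its *gain* is the supremum of $\operatorname{err}_T(\hat\omega)/\Xi_T$ over all $\xi$ and $T$ with $\Xi_T>0$. Let $\Gamma_n^*$ be the infimum of the gains of models with at most $n$ states.

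Our problem is to determine $\Gamma^*_{2r}$ and to decide whether merging the buses into $r$ areas comes close to it.

## 4 Construction of Multi-Area Blended Dynamics

Summing the tie lines between areas can distort the inter-area modes badly (Section 6). We instead transfer the slow modes to the areas without changing their eigenvalues.

Let $Z$ be the span of the eigenvectors of $A$ with eigenvalue at most $\lambda_{\mathcal P}/2$, and let $\Pi$ be its orthogonal projector. By (1), $\tfrac12I\le\Pi Q\Pi\le I$ on $Z$. Hence $J=Q(\Pi Q\Pi)^{-1/2}$ maps $Z$ isometrically into the range of $Q$. On that range define
$$\hat A=JAJ^*+\lambda_{\mathcal P}(Q-JJ^*). \tag{4}$$
If every area is a single bus, take $J=I$ and $\hat A=A$.

**Definition 1.** Let $\hat L_{ab}=\langle\mathbf 1_{V_a},\hat A\mathbf 1_{V_b}\rangle$. The *blended dynamics of $\mathcal P$* is
$$\dot y_a=\nu_a,\qquad M(V_a)\dot\nu_a=\sum_{i\in V_a}\big(f_i(\nu_a)+\xi_i\big)-\sum_b\hat L_{ab}y_b, \tag{5}$$
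with $y(0)=\nu(0)=0$. It predicts $\hat\omega_i=\nu_a$ for $i\in V_a$. Its gain is denoted by $\Gamma(\mathcal P)$.

We identify $y$ and $\nu$ with bus vectors that are constant on areas. For one area, $\hat L=0$ and (5) is the model of [1]. In general $\hat L$ is symmetric and positive semidefinite. It has zero row sums because $J\mathbf 1=\mathbf 1$. It therefore describes equivalent tie lines, some of which may have negative weight.

**Remark 1.** The isometry $J$ is the one used for effective Hamiltonians by des Cloizeaux [12], and is closely related to the embedding refinement of [5]. Unlike [5], we retain only the modes below $\lambda_{\mathcal P}/2$ and make the remaining directions stiff. This removes the need for a spectral gap.

## 5 Characterization of Coherence Error

### 5.1 Results under Linearized Power Flows

**Theorem 1.** *Under Assumption 1 and (3), every partition into connected areas satisfies*
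$$\Gamma(\mathcal P)\lesssim\frac{\kappa^2}{\sqrt{\lambda_{\mathcal P}+L^2}} .$$

The proof is in Appendix A. The tie lines affect the model (5), but not the bound. The next theorem, proved in Appendix B, shows what any competing model can achieve.

**Theorem 2.** *Under Assumption 1 and (3), for $1\le r<N$,*
$$\frac1{\sqrt{\lambda_{r+1}+L^2}}\lesssim\Gamma_{2r}^*\lesssim\frac{\kappa^2}{\sqrt{\lambda_{r+1}+L^2}} .$$

It remains to find areas for which $\lambda_{\mathcal P}$ is comparable to $\lambda_{r+1}$. The difficulty is that a bus may owe its connectivity to lines that the partition cuts.

**Theorem 3.** *Consider any connected network with positive inertias and line weights, and let $1\le r<N$.*

1. *There is a partition into at most $r$ connected areas with $\lambda_{\mathcal P}\gtrsim\lambda_{r+1}/r^{33}$.*
2. *If the graph has treewidth $w$, there is a partition into at most $2(w+1)r$ connected areas with $\lambda_{\mathcal P}\ge\lambda_{r+1}/(4(w+1))$.*

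The proof is in Appendix C. Combining the three theorems gives the main result.

**Theorem 4.** *Under Assumption 1 and (3), for every $1\le r<N$ there is a partition into at most $r$ connected areas such that*
$$\Gamma_{2r}^*\le\Gamma(\mathcal P)\lesssim\kappa^2r^{17}\,\Gamma_{2r}^* .$$
*If the graph has treewidth $w$, there is also a partition into at most $2(w+1)r$ connected areas with $\Gamma(\mathcal P)\lesssim\kappa^2\sqrt w\,\Gamma_{2r}^*$.*

*Proof.* With at most $r$ areas, (5) has at most $2r$ states. If $\lambda_{\mathcal P}\ge\lambda_{r+1}/P$ with $P\ge1$, then $\lambda_{\mathcal P}+L^2\ge(\lambda_{r+1}+L^2)/P$. Apply Theorems 1–3. ∎

In particular, fix $r,\mu,L$ and take any sequence of networks, of any sizes. Models with $2r$ states and gain tending to zero exist *if and only if* the networks split into at most $r$ areas whose internal connectivities tend to infinity. In that case (5) is such a model.

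The exponent in the general bound has not been optimized, and its significance is that the factor does not depend on the network. For radial networks, $4r$ areas come within a factor $O(\kappa^2)$ of $\Gamma^*_{2r}$.

### 5.2 Results under Nonlinear Power Flows

Let the steady-state line angles satisfy $|\theta_{ij}^*|<\pi/2$, and replace (3) by
$$p_{e,i}=\sum_jB^0_{ij}\big[\sin(\theta_{ij}^*+\theta_i-\theta_j)-\sin\theta^*_{ij}\big]. \tag{6}$$
Define $A$, $\lambda_{\mathcal P}$ and (5) using $B_{ij}=B^0_{ij}\cos\theta^*_{ij}$. The relative stiffness of a line is
$$s_{ij}(t)=\cos\big(\theta^*_{ij}+\theta_i(t)-\theta_j(t)\big)/\cos\theta^*_{ij}.$$

**Assumption 2.** On $[0,T]$, every line satisfies $|s_{ij}-1|\le\gamma\le\frac12$ and $|\dot s_{ij}|\le\mu/4$.

**Theorem 5.** *Under (6) and Assumptions 1 and 2, every partition into connected areas satisfies*
$$\operatorname{err}_T(Q\omega)\lesssim\frac{\kappa\,\Xi_T}{\sqrt{\lambda_{\mathcal P}+L^2}},\qquad \operatorname{err}_T(\nu)\lesssim\kappa^2\Big(\frac1{\sqrt{\lambda_{\mathcal P}+L^2}}+\frac\gamma L\Big)\Xi_T .$$
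*Moreover, let $\sigma=\kappa\,\Xi_T/\big(L\min_{ij}\sqrt{B_{ij}}\cos\theta^*_{ij}\big)$, with the minimum over lines. Under Assumption 1, if $\kappa\sigma$ is below a small absolute constant, then Assumption 2 holds with $\gamma\lesssim\sigma$.*

The proof is in Appendix A. The first bound says that every bus follows the center of inertia of its area. The term $\gamma/L$ in the second comes from keeping the equivalent ties linear. We do not claim optimality under (6).

## 6 Examples

**Case 1: no weak ties.** Take a path of $mn$ buses with unit inertias and equal weights $B$, cut into $m$ blocks of $n$ buses, where $m,n\ge2$. Then $\lambda_{\mathcal P}=4B\sin^2\frac\pi{2n}=\lambda_{m+1}$, so (5) is optimal up to $O(\kappa^2)$. Summing the tie lines would replace $\lambda_2=4B\sin^2\frac\pi{2mn}$ by $\frac{4B}n\sin^2\frac\pi{2m}$, which is too large by a factor of order $n$.

**Case 2: a loss in Theorem 3 is necessary.** Join each of $r$ hubs of inertia $n$ to each of $n$ leaves of inertia $1$ by a unit line. Vectors vanishing on the hubs have Rayleigh quotient $r$, so $\lambda_{r+1}\ge r$.

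With fewer than $n$ areas, some area $V$ contains two leaves. If it contains at most one hub, the difference of two leaf indicators shows $\lambda(V)\le1$. Otherwise the difference of two hub indicators does. The treewidth is at most $r$, and $n$ is arbitrary. Thus the exponent in part 1 cannot be below $1$, and the factor $w$ lost in part 2 has the right order.

## 7 Conclusion

Under linearized power flows, and for fixed order and damping bounds, a swing network admits an accurate reduced model only if it consists of highly connected areas. The blended dynamics of those areas is then accurate, with no assumption on the ties. The best exponent in Theorem 3, an efficient algorithm for its first part, and optimality under large sinusoidal excursions remain open.

## A Proofs of Theorems 1 and 5

We treat both together, with $s_{ij}\equiv1$ and $\gamma=0$ for (3). Rescale time so that $L=1$ and $\mu=1/\kappa$. Write $g=M^{-1}f$, $p=M^{-1}p_e$, $\lambda=\lambda_{\mathcal P}$, $\Xi=\Xi_T$, and
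$$\|x\|_T^2=\int_0^T\|x\|^2dt,\qquad\|x\|_\star^2=\sup_{t\le T}\|x\|^2+\|x\|_T^2 .$$
The two systems are
$$\dot\omega=g(\omega)+\zeta-p,\qquad\dot\nu=Q(g(\nu)+\zeta)-\hat Ay .$$

Orient the lines and let $(\mathcal Kv)_{ij}=\sqrt{B_{ij}}(v_i-v_j)$, with the standard norm on line vectors. Then $A=\mathcal K^*\mathcal K$ and $p=\mathcal K^*(\mathcal K\theta+\eta)$. Here $\eta_{ij}$ is a function of $\theta_i-\theta_j$ that vanishes at $0$ and has derivative $\sqrt{B_{ij}}(s_{ij}-1)$.

Each angle difference sweeps an interval during $[0,T]$. Therefore increments between any two times satisfy
$$\|\Delta\eta\|\le\gamma\|\mathcal K\Delta\theta\|,\qquad\langle\Delta p,\Delta\theta\rangle\ge\tfrac12\|\mathcal K\Delta\theta\|^2. \tag{7}$$
Also $\dot p=A_t\omega$, where $A_t$ has weights $B_{ij}s_{ij}(t)$. Assumption 2 gives $A_t\ge A/2$ and $\dot A_t\le\frac\mu2A_t$.

### A.1 Lyapunov Function Analysis

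**Lemma 6.** *Each of $\|\omega\|_\star$, $\|\dot\omega\|_T$, $\|\mathcal K\omega\|_\star$, $\sup_{t\le T}\|\mathcal K\theta\|$, $\|\nu\|_\star$, $\|\dot\nu\|_T$ and $\|\hat A^{1/2}\nu\|_\star$ is $\lesssim\kappa\Xi$.*

*Proof.* The potential energy $U=\int_0^t\langle p,\omega\rangle$ is the sum over lines of the integral of the flow from $0$ to $\theta_i-\theta_j$. Thus $U\ge\frac14\|\mathcal K\theta\|^2$. Integrating
$$\tfrac d{dt}\big(\tfrac12\|\omega\|^2+U\big)\le-\tfrac\mu2\|\omega\|^2+\tfrac1{2\mu}\|\zeta\|^2$$
bounds $\|\omega\|_\star$ and $\sup\|\mathcal K\theta\|$.

Next, $\ddot\omega=-D\dot\omega+\dot\zeta-A_t\omega$ with $D$ diagonal and $\mu I\le D\le I$. Let
$$V=\tfrac12\|\dot\omega\|^2+\tfrac12\langle\omega,A_t\omega\rangle+\tfrac\mu2\langle\omega,\dot\omega\rangle+\tfrac{\mu^2}4\|\omega\|^2 .$$
Then $V\ge\frac12\langle\omega,A_t\omega\rangle$, $V(0)\le\frac12\|\zeta(0)\|^2$, and
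$$\begin{aligned}\dot V&\le-\tfrac\mu2\|\dot\omega\|^2-\tfrac\mu4\langle\omega,A_t\omega\rangle+\|\dot\omega\|\|\dot\zeta\|+\tfrac\mu2\|\omega\|\big(\|\dot\omega\|+\|\dot\zeta\|\big)\\&\le-\tfrac\mu4\big(\|\dot\omega\|^2+\langle\omega,A_t\omega\rangle\big)+3\kappa\|\dot\zeta\|^2+\mu\|\omega\|^2 .\end{aligned}$$
Integration bounds $\|\dot\omega\|_T$ and $\|\mathcal K\omega\|_\star$. The same computations apply to $\nu$ with $\hat A$ in place of $A_t$, since $Q$ drops out of inner products with $\nu$ and $\dot\nu$. ∎

If $\lambda\le1$, Lemma 6 already gives both error bounds. If $\lambda>1$, Lemma 6 and (1) give the bound on $\operatorname{err}_T(Q\omega)$.

For the last claim of Theorem 5, note that Assumption 2 holds near $t=0$ with $\gamma=\frac12$. As long as it holds, Lemma 6 gives
$$|s_{ij}-1|\le\frac{|\theta_i-\theta_j|}{\cos\theta^*_{ij}}\lesssim\sigma,\qquad|\dot s_{ij}|\le\frac{|\omega_i-\omega_j|}{\cos\theta^*_{ij}}\lesssim\sigma .$$
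For small $\kappa\sigma$ these lie strictly within the limits, so by continuity they persist up to $T$.

It remains to bound $\|\omega-\nu\|_\star$ for $\lambda>1$.

### A.2 A Linear Corrector

For a $C^1$ function $x$ on $[0,T]$ with $x(0)=0$, extend $x$ by $x(2T-t)$ on $[T,2T]$ and by zero elsewhere. With $\hat x$ its Fourier transform, put
$$[x]^2=\iint\frac{\|x(t)-x(t')\|^2}{|t-t'|^2}\,dt\,dt'=\int|\Omega|\,\|\hat x(\Omega)\|^2d\Omega .$$

**Lemma 7.** *Let $\mathcal K_0$ be a linear map between Euclidean spaces, and let*
$$\dot e+e+\mathcal K_0^*\mathcal K_0\int_0^te=\mathcal K_0^*x,\qquad e(0)=0.$$
*(a) If $x(0)=0$, then $\|e\|_\star\lesssim\|\dot x\|_T+[x]$.*

*(b) For any $x\in C^1$, $\|e\|_\star\lesssim\|x(0)\|+\|x\|_T+\|\dot x\|_T$.*

*Proof.* A singular value decomposition reduces the system to scalar channels with transfer functions $\sqrt a\,s/(s^2+s+a)$, $a>0$. Their squared modulus at $s=i\Omega$ is
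$$\frac{\Omega^4+(a-\Omega^2)\Omega^2}{(a-\Omega^2)^2+\Omega^2}\le\Omega^2+\frac{|\Omega|}2 .$$
Plancherel's theorem bounds $\|e\|_T$ in (a). The impulse response $k$ of $\sqrt a/(s^2+s+a)$ satisfies $\int_0^\infty k^2=\frac12$ and $|k|\le1$. Since $e=k*\dot x$, the supremum in (a) is bounded too.

For (b), apply (a) to $x_1=x-x(0)\exp(-t)$, using $[x_1]^2\lesssim\|x_1\|_T\|\dot x_1\|_T$. In each channel the response to $\exp(-t)$ is $k-k*\exp(-\,\cdot\,)$, whose $\star$-norm is $\lesssim1$. ∎

### A.3 Coordinate Transformation and Error System

For $v\in Z$ we have $\langle v,Jv\rangle=\langle v,(\Pi Q\Pi)^{1/2}v\rangle\ge\|Qv\|^2$. By (1),
$$\|v-Jv\|^2\le2\|(I-Q)v\|^2\le2\|\mathcal Kv\|^2/\lambda. \tag{8}$$
Hence $I-J=R\mathcal K$ on $Z$ for some $R$ with $\|R\|\le\sqrt{2/\lambda}$. Taking adjoints gives $\Pi-J^*=\Pi\mathcal K^*R^*$.

Let $e=\Pi\omega-J^*\nu$ and $h=g(\nu)+\zeta$. Since $J^*Q=J^*$ and $J^*\hat A=AJ^*$,
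$$\dot e+A\int_0^te=\Pi\big(g(\omega)-g(\nu)\big)+\Pi\mathcal K^*(R^*h-\eta).$$

Let $e_0$ be the solution in Lemma 7 for $\mathcal K_0=\mathcal K|_Z$ and $x=R^*h-\eta$. Lemma 6 gives
$$\|h(0)\|+\|h\|_T+\|\dot h\|_T+\|p\|_T\lesssim\kappa\Xi,\qquad\|\dot\eta\|_T\le\gamma\|\mathcal K\omega\|_T\lesssim\gamma\kappa\Xi .$$
By (7), Plancherel's theorem and Cauchy–Schwarz,
$$[\eta]^2\le2\gamma^2\int|\Omega|\operatorname{Re}\langle\hat p,\hat\theta\rangle\,d\Omega\lesssim\gamma^2\|p\|_T\|\omega\|_T\lesssim(\gamma\kappa\Xi)^2 .$$
Applying Lemma 7(b) to $R^*h$ and Lemma 7(a) to $\eta$ yields
$$\|e_0\|_\star\lesssim\varepsilon:=\kappa\Xi\,(\lambda^{-1/2}+\gamma).$$

Put $e_1=e-e_0$. Then $\omega-\nu=e_1+q$, where
$$q=e_0+(I-\Pi)\omega-(Q-JJ^*)\nu+(I-J)J^*\nu .$$
The definition of $\Pi$ gives $\|(I-\Pi)\omega\|^2\le2\|\mathcal K\omega\|^2/\lambda$. By (4) and (8), each of the last two terms has squared norm at most $2\langle\nu,\hat A\nu\rangle/\lambda$. So $\|q\|_\star\lesssim\varepsilon$.

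Finally, $\dot e_1+A\int_0^te_1=-\Pi\bar D(e_1+q)+e_0$, with $\bar D$ diagonal and $\mu I\le\bar D\le I$. As $e_1\in Z$,
$$\frac d{dt}\Big(\|e_1\|^2+E\big(\textstyle\int_0^te_1\big)\Big)\le-\mu\|e_1\|^2+\kappa\big(\|q\|+\|e_0\|\big)^2 .$$
Thus $\|e_1\|_\star\lesssim\kappa\varepsilon$ and $\|\omega-\nu\|_\star\lesssim\kappa\varepsilon$. Restoring the time scale proves both theorems. ∎

## B Proof of Theorem 2

Appendix A uses only that $Q$ is an orthogonal projector satisfying (1). Taking the projector onto the first $r$ eigenvectors $\phi_1,\dots,\phi_r$, with $\lambda_{r+1}$ in place of $\lambda_{\mathcal P}$, proves the upper bound.

The lower bound combines the past-to-future argument of Hankel-norm theory [14] with the Borsuk–Ulam argument for nonlinear widths [13]. Set $L=1$ and $\lambda=\lambda_{r+1}$. Let $\mathbb S$ be the set of pairs $x=(a,v)$ with
$$a\in\operatorname{span}(\phi_2,\dots,\phi_{r+1}),\qquad v\in\operatorname{span}(\phi_1,\dots,\phi_{r+1}),\qquad E(a)+\|v\|^2=1 .$$
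This is a sphere of dimension $2r$.

*Steering to $x$.* Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $1$ for $t\le-1$ and to $0$ for $t\ge0$. Solve the network equations on $\mathbb R$ with $\zeta=\beta(t)(\omega-g(\omega))$ and $(\theta,\omega)(0)=x$. Let
$$V=\|\omega\|^2+E(\theta)+\|\dot\omega\|^2+E(\omega).$$
Then $V(0)\lesssim1+\lambda$. Since $\|\zeta\|+\|\dot\zeta\|\lesssim\|\omega\|+\|\dot\omega\|$, we have $|\dot V|\lesssim V$. For $t\le-1$ the equation is $\ddot\theta-\dot\theta+A\theta=0$, so there $\dot V=2\|\omega\|^2+2\|\dot\omega\|^2$. Hence
$$\int_{-\infty}^0\big(\|\zeta\|^2+\|\dot\zeta\|^2\big)dt\lesssim1+\lambda .$$

As $t\to-\infty$, $\theta-c(x)\mathbf 1$ and its derivatives decay exponentially, uniformly in $x$, for a continuous scalar function $c$. Multiply $\theta-c(x)\mathbf 1$ by $1-\beta(t+t_0)$ and redefine $\zeta=\ddot\theta-g(\dot\theta)+A\theta$.

For one sufficiently large $t_0$, this gives $C^1$ disturbances $\zeta_x$ that depend continuously on $x$. They are supported in $[-t_0-1,0]$ and have size $\Xi\lesssim\sqrt{1+\lambda}$. They steer the network from rest to $x$, up to a common shift of the angles. We take $-t_0-1$ as the initial time.

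*Two states that the model cannot distinguish.* The state at time $0$ of a model with at most $2r$ states is a continuous map $\mathbb S\to\mathbb R^{2r}$. By the Borsuk–Ulam theorem it agrees at some pair $\pm x$. Both disturbances vanish afterwards, so the two predictions coincide for $t\ge0$.

For the difference of the two true solutions, $\|\Delta\omega\|^2+E(\Delta\theta)$ equals $4$ at $t=0$ and has derivative at least $-2\|\Delta\omega\|^2$. It tends to zero, because each unforced solution comes to rest at zero energy by LaSalle's principle. Therefore $\int_0^\infty\|\Delta\omega\|^2\ge2$. For one of the two disturbances, $\int_0^\infty\|\omega-\hat\omega\|^2\ge\frac12$, so the gain is $\gtrsim(1+\lambda)^{-1/2}$. ∎

## C Proof of Theorem 3

In any weighted graph, write $(L_Bu)_x=\sum_yB_{xy}(u_x-u_y)$.

### C.1 Dividing a Network among Sinks

The cut argument below resembles expander trimming [15]. Applying it to the gradient flow of a supersolution avoids the square in Cheeger's inequality.

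**Lemma 8.** *Consider a weighted graph with masses $M_x\ge0$ and distinguished vertices $z_1,\dots,z_k$, called sinks. Suppose that $u=0$ at the sinks, and that $u>0$ and $L_Bu\ge\lambda Mu$ elsewhere, with $\lambda>0$. Then there is a partition into sets $V_j\ni z_j$ such that*
$$\lambda\|v\|_{V_j}^2\le k\,E_{V_j}(v)\quad\text{whenever }v(z_j)=0 .$$
*Suppose also that $W_1,\dots,W_k$ are disjoint sink-free sets, and that every edge from $x\in W_j$ to $y$ with $u_y<u_x$ ends in $W_j\cup\{z_j\}$. Then we may take $W_j\subseteq V_j$.*

*Proof.* We first prove a claim about flows. Let $F\ge0$ be a directed flow with no flow out of the sinks and net outflow $d_x\ge0$ at the other vertices. The claim is that there are a partition $V_j\ni z_j$ and a flow $0\le F'\le kF$ that stays within the parts and has the same net outflows $d_x$.

We use the following form of the max-flow min-cut theorem [16]. Supplies $d$ can be routed to a set of sinks if and only if $d(X)$ is at most the capacity leaving $X$, for every sink-free set $X$.

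The claim is trivial for $k=1$. For $k\ge2$, put $d=0$ at the sinks, and let $F(X,Y)$ be the total flow from $X$ to $Y$. Among sets $R$ containing $z_1,\dots,z_{k-1}$ but not $z_k$, minimize $kF(R,R^c)-d(R)$.

For sink-free $X\subseteq R^c$, comparison with $R\cup X$ gives $d(X)\le kF(X,R^c\setminus X)$. So the supplies in $V_k=R^c$ can be routed to $z_k$ inside $R^c$, with capacities $kF$.

For sink-free $X\subseteq R$, comparison with $R\setminus X$ gives $F(X,R^c)-F(R\setminus X,X)\le d(X)/k$. By flow conservation,
$$d(X)\le F(X,R\setminus X)+F(X,R^c)-F(R\setminus X,X)\le F(X,R\setminus X)+d(X)/k .$$
So the supplies in $R$ can be routed inside $R$ with capacities $\frac k{k-1}F$. Induction, applied to this new flow, proves the claim.

Now take $F_{xy}=B_{xy}(u_x-u_y)_+$, so that $d=L_Bu$ away from the sinks. A vertex that carries flow in $F'$ has a strictly descending path to the sink of its part. Vertices of $W_j$ outside $V_j$ therefore carry none, and we move them to $V_j$.

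Set $v^2/u=0$ at $z_j$. For $u_x>u_y$, Cauchy–Schwarz gives $v_x^2/u_x-v_y^2/u_y\le(v_x-v_y)^2/(u_x-u_y)$. Hence
$$\lambda\|v\|_{V_j}^2\le\sum_{x\in V_j}d_x\frac{v_x^2}{u_x}=\sum_{x,y\in V_j}F'_{xy}\Big(\frac{v_x^2}{u_x}-\frac{v_y^2}{u_y}\Big)\le k\,E_{V_j}(v).\qquad∎$$

### C.2 Bounded Treewidth

Call a set of buses *slow* if it supports a vector with $E(v)<\frac12\lambda_{r+1}\|v\|^2$. For disjointly supported vectors, $E(\sum v_i)\le2\sum E(v_i)$. So there are at most $r$ disjoint slow sets.

Root a tree decomposition whose bags have at most $w+1$ buses. Let $R_t$ be the union of the bags at and below node $t$. Repeatedly choose a deepest $t$ for which the undeleted part of $R_t$ is slow, mark $t$, and delete $R_t$. Slowness is always measured in the original network. This marks between $1$ and $r$ nodes.

Mark also their lowest common ancestors, and let $Y$ be the union of all marked bags. Then $|Y|\le2r(w+1)$. Each component of the unmarked part of the tree is adjacent to at most two marked nodes. Thus each component $C$ of the network minus $Y$ has at most $2(w+1)$ neighbors in $Y$.

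No such $C$ is slow. If it was never deleted, this is the stopping condition. Otherwise it was deleted all at once, at some $t$. It then lay in $R_{t'}$ for a child $t'$ of $t$, whose undeleted part was not slow.

Apply Lemma 8 to $C$ and its incident lines, with its neighbors as sinks and with $u$ its positive first Dirichlet eigenvector. For each $z\in Y$, form an area $V$ from $z$ and all pieces assigned to it. The pieces use distinct lines, so
$$\tfrac12\lambda_{r+1}\|v-v_z\|_V^2\le2(w+1)E_V(v).$$
This proves part 2.

### C.3 General Networks: Finding Cores

In a general network single buses may be poor sinks, so we construct extended ones.

Replace each line by an interval of length $1/B_{ij}$, obtaining a metric graph $\mathcal G$. For $v\in H^1(\mathcal G)$ let $E_\Omega(v)=\int_\Omega|v'|^2$ and $E=E_{\mathcal G}$, with bilinear form $E(\cdot,\cdot)$. The masses remain at the buses. Linear interpolation minimizes the energy for given bus values, and recovers the discrete energy.

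For open $\Omega$, let $\delta_1(\Omega)\le\delta_2(\Omega)$ be the first two min–max values of $E(v)/\|v\|^2$ over functions vanishing off $\Omega$. They are infinite if $\Omega$ has too few buses. All sets below are finite unions of intervals. By min–max,

(∗) at most $r$ disjoint open sets have $\delta_1<\lambda_{r+1}$.

Put $K=2^{30}$ and $\tau_0=\lambda_{r+1}/(2Kr^{30})$.

**Lemma 9.** *If $\delta_1(\Omega)\le\tau_0$, there are $\tau\in[\tau_0,\lambda_{r+1}/2]$ and a piecewise linear $\chi:\mathcal G\to[0,1]$ vanishing off $\Omega$ with the following properties. The core $S=\{i\in\mathcal N:\chi_i\ge\frac12\}$ is nonempty, and for all $v$,*
$$E(\chi)\le16\tau M(S)/K, \tag{9}$$
$$\tau\operatorname{Var}_S(v)\le16\,E_{\{\chi>1/8\}}(v), \tag{10}$$
$$E(\chi v)+\tau\|\chi v\|^2\lesssim E(v)+\tau\|v\|_S^2 . \tag{11}$$

*Proof. Step 1: a subset with a large eigenvalue ratio.* Let $n(\Omega)\le r$ be the largest number of disjoint open subsets of $\Omega$ with $\delta_1<\lambda_{r+1}$. Start from a component $\Omega_0$ of $\Omega$ with $\delta_1\le\tau_0$.

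Suppose that $\Omega_i$ is connected, $\delta_1(\Omega_i)\le K^i\tau_0$ and $n(\Omega_i)\le r/2^i$. Stop if $\delta_2(\Omega_i)\ge K^{i+1}\tau_0$. Otherwise the second eigenfunction changes sign, and its positive and negative sets both have $\delta_1\le\delta_2(\Omega_i)$. One of them has $n\le n(\Omega_i)/2$. Let $\Omega_{i+1}$ be its component with the least $\delta_1$.

We must stop with $i\le\log_2r$. Otherwise we would reach a set with $n=0$ and $\delta_1\le K^{1+\log_2r}\tau_0=\lambda_{r+1}/2$, which is impossible. Rename the final set $\Omega$ and let $\tau=K^{i+1}\tau_0$. Then
$$a:=\delta_1(\Omega)\le\tau/K,\qquad\delta_2(\Omega)\ge\tau .$$
Let $\phi\ge0$ be the first eigenfunction. It is positive at the buses of $\Omega$.

*Step 2: a bounded cutoff.* If $a=0$, then $\Omega=\mathcal G$ and we take $\chi=1$. Otherwise let $\chi$ minimize
$$\Phi(\chi)=E(\chi)-32a\sum_iM_i(\chi_i-\tfrac12)_+$$
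over $[0,1]$-valued functions vanishing off $\Omega$. By linear interpolation this is a finite-dimensional problem, with a piecewise linear minimizer.

To see that the minimum is negative, use Maz'ya's truncations [17], $\phi_\ell=\min\{1,(2^{-\ell}\phi-1)_+\}$ for $\ell\in\mathbb Z$. They satisfy
$$\sum_\ell4^\ell E(\phi_\ell)=a\|\phi\|^2,\qquad\sum_\ell4^\ell M(\{\phi_\ell=1\})\ge\|\phi\|^2/12 .$$
Hence $\Phi(\phi_\ell)\le E(\phi_\ell)-16aM(\{\phi_\ell=1\})<0$ for some $\ell$. It follows that $S\neq\emptyset$ and
$$E(\chi)\le16aM(S),\qquad\|\chi\|^2\le16M(S). \tag{12}$$
The second inequality uses $a\|\chi\|^2\le E(\chi)$, and the first proves (9).

Let $\psi\ge0$ be bounded by a multiple of $\chi$. Comparing $\chi$ with $\chi-t\psi$ for small $t>0$ gives
$$E(\chi,\psi)\le16a\sum_{i\in S}M_i\psi_i. \tag{13}$$
Both (12) and (13) are trivial when $a=0$.

*Step 3: Poincaré inequalities.* Let $s\in\{0,\frac18\}$ and $\rho=(\chi-s)_+$, so that $\rho\ge\frac38$ on $S$. The product rule and (13) give
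$$E(\rho v)=\int\rho^2|v'|^2+E(\chi,\rho v^2)\le E_{\{\chi>s\}}(v)+48a\|\rho v\|_S^2. \tag{14}$$
Choose the constant $c$ so that $\rho(v-c)\perp\phi$. Since $\delta_2\ge\tau$ and $48a\le\tau/2$, applying (14) to $v-c$ yields
$$\tau\|\rho(v-c)\|^2\le2E_{\{\chi>s\}}(v).$$
For $s=\frac18$ this proves (10).

For $s=0$ it gives $\tau\|\chi(v-c)\|^2\le2E(v)$, and hence $\tau c^2M(S)\le16E(v)+2\tau\|v\|_S^2$. Together with (12), these bound $\tau\|\chi v\|^2$ as required. The bound on $E(\chi v)$ follows from (14). This proves (11). ∎

Now choose $(\tau_j,\chi_j,S_j)$ for $j=1,2,\dots$ by applying Lemma 9 to $\mathcal G\setminus\bigcup_{i<j}\{\chi_i\ge\frac18\}$, as long as this set has $\delta_1\le\tau_0$. The sets $\{\chi_j>\frac18\}$ are disjoint. By (9), the Rayleigh quotient of $(\chi_j-\frac18)_+$ is below $\lambda_{r+1}$. So by (∗) the process stops after $k$ steps, with $1\le k\le r$.

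Let $\bar v_j$ be the inertia-weighted mean of $v$ on $S_j$, and put
$$D(v)=\sum_j\tau_j\|v\|_{S_j}^2,\qquad|h|^2=\sum_j\tau_jM(S_j)h_j^2\quad(h\in\mathbb R^k).$$
Summing (10) over the disjoint sets $\{\chi_j>\frac18\}$ gives
$$D(v)\le16E(v)+|\bar v|^2. \tag{15}$$

For $v\ge0$, the function $\tilde v=(v-8\sum_j\chi_jv)_+$ vanishes wherever some $\chi_j\ge\frac18$. The stopping rule gives $\tau_0\|\tilde v\|^2\le E(\tilde v)$. Also $v\le\tilde v+8\sum_j\chi_jv$. By (11) and the triangle inequality, $\tau_0\|v\|^2\lesssim r^2(E(v)+D(v))$. Taking absolute values extends this to all $v$. Thus there is $\lambda_*\gtrsim\lambda_{r+1}/r^{32}$ with
$$\lambda_*\|v\|^2\le\tfrac1{64}\big(E(v)+D(v)\big). \tag{16}$$

### C.4 General Networks: Protecting the Cores

A cut could remove the lines that hold a core together. To prevent this, we build a supersolution with a ridge around each core.

Insert the boundary points of the sets $\{\chi_j>\frac14\}$ as massless vertices, and give each segment the reciprocal of its length as weight. From now on, work in this subdivided graph. Inequalities (10), (15) and (16) apply to it by interpolation. By (15) and (16),
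$$\mathcal Q(v):=E(v)-\lambda_*\|v\|^2-\tfrac1{64}D(v)+|\bar v|^2\ \ge\ \tfrac14E(v)+\tfrac12|\bar v|^2 ,$$
so the quadratic form $\mathcal Q$ is positive definite.

Let $\Upsilon$ equal $0$ on $[0,\frac18]$, $1$ at $\frac14$, and $2^{-10}$ on $[\frac12,1]$, and be linear in between. For $h\in\mathbb R_{\ge0}^k$, let $\psi_h=\sum_jh_j\Upsilon(\chi_j)$. The summands have disjoint supports and $\Upsilon$ is $8$-Lipschitz. So (9) gives
$$\mathcal Q(\psi_h)\le E(\psi_h)+|\bar\psi_h|^2\le2^{-19}|h|^2 .$$

Let $u(h)$ minimize $\mathcal Q$ subject to $u\ge\psi_h$. It is continuous in $h$, because $u(h)-\psi_h$ is the $\mathcal Q$-projection of $-\psi_h$ onto the nonnegative cone. Moreover $|\bar u(h)|\le2^{-9}|h|$.

Fix $h^0$ with positive entries and $|h^0|=\frac12$. The map $h\mapsto256\,\bar u(h)+h^0$ sends $\{h\ge0:|h|\le1\}$ into itself. By Brouwer's theorem it has a fixed point $h$. Then $h_j>0$, and $u=u(h)$ satisfies $\bar u_j\le h_j/256$ for every $j$.

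Increasing $u_x$ cannot decrease $\mathcal Q$. Therefore
$$(L_Bu)_x\ge\lambda_*M_xu_x+\sum_j\mathbf 1_{S_j}(x)\frac{\tau_jM_x}{64}\Big(u_x-\frac{h_j}4\Big). \tag{17}$$
We have $u\ge0$ everywhere, $u\ge2^{-10}h_j$ on $S_j$, and $L_Bu\ge0$ off the cores. The minimum principle gives $u>0$ everywhere.

Define $W_j=\{x:\chi_j(x)>\frac14,\ u_x<h_j\}$. These sets are disjoint. Every neighbor $y\notin W_j$ of $W_j$ has $u_y\ge h_j$. Indeed, either $\chi_j(y)>\frac14$, or $\chi_j(y)=\frac14$ and $u_y\ge\psi_h(y)=h_j$.

Fix $j$, and let $\rho=1-u/h_j$ on $W_j$ and $\rho=0$ elsewhere. For $x\in W_j$, the last observation and (17) give
$$(L_B\rho)_x\le-(L_Bu)_x/h_j\le\mathbf 1_{S_j}(x)\,\tau_jM_x\rho_x/64 .$$
The ground-state identity then yields
$$E(\rho v)=\sum_{\{x,y\}}B_{xy}\rho_x\rho_y(v_x-v_y)^2+\sum_xv_x^2\rho_x(L_B\rho)_x\le E_{W_j}(v)+\frac{\tau_j}{64}\|\rho v\|_{S_j}^2 .$$
Since $\bar u_j<h_j$, $\rho$ does not vanish identically on $S_j$. Given $v$, we can therefore choose $c$ so that $\rho(v-c)$ has mean zero on $S_j$. Combining (10) with the last display gives
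$$\tau_j\|\rho(v-c)\|_{S_j}^2\le22\,E_{W_j}(v). \tag{18}$$

### C.5 General Networks: Forming the Areas

Add sinks $z_1,\dots,z_k$ with $u(z_j)=0$. Join $z_j$ to each $x\in S_j$ with $u_x<h_j/4$ by an edge of weight $4\tau_jM_x$. This adds
$$4\tau_jM_xu_x\ge\tau_jM_xh_j/256$$
to $(L_Bu)_x$, which cancels the negative part of (17). Thus $L_Bu\ge\lambda_*Mu$ away from the sinks. Descending edges from $W_j$ end in $W_j\cup\{z_j\}$.

Lemma 8 gives a partition with $V_j\supseteq W_j\cup\{z_j\}$. Let $V_j'=V_j\setminus\{z_j\}$. For $v$ on $V_j'$, take $c$ from (18) and apply Lemma 8 to $v-c$, extended by zero at $z_j$.

The neighbors of $z_j$ have $\rho>\frac34$. By (18), the edges at $z_j$ contribute energy at most $8\tau_j\|\rho(v-c)\|^2_{S_j}\le176E_{W_j}(v)$. Hence
$$\lambda_*\operatorname{Var}_{V_j'}(v)\le177\,r\,E_{V_j'}(v).$$

Finally, take the areas $V_j'\cap\mathcal N$. Extend a vector on such an area linearly along its internal lines, by its endpoint value along its tie lines, and by zero inside all other lines. The energy of the extension on $V_j'$ is at most the internal energy of the area, and the variance is unchanged.

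Each area therefore has internal connectivity at least $\lambda_*/(177r)\gtrsim\lambda_{r+1}/r^{33}$, and in particular is connected. There are $k\le r$ areas, which proves part 1. ∎
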